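# BOUNDARY RAYS, ASYMPTOTES AND DIRECTIONS OF DUALITY GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst and Volle showed that a direction of recession of a closed convex feasible set in a Euclidean space rules out duality gaps exactly when it is the direction of neither a boundary ray nor an asymptote. We ask how these two kinds of directions can be distributed.

We prove that a closed convex set has only countably many closed shadows along its directions of recession. For strictly convex recession cones, we determine all the possible sets of asymptote directions. If the cone is also smooth and has non-empty interior, in dimension at least three, then two sets $\mathfrak a,\mathfrak b$ of directions in its boundary are the directions of the asymptotes and of the boundary rays of some set with that recession cone if and only if $\mathfrak a\cup\mathfrak b$ and $\mathfrak a\cap\mathfrak b$ are $F_\sigma$ and $\mathfrak b\setminus\mathfrak a$ is countable.

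The asymptote directions of every closed convex set form a Borel set exactly in dimensions at most four. For the directions that carry a duality gap in a feasible program with a polyhedral objective and the distance function as constraint, the same holds exactly in dimensions at most three.

*Mathematics Subject Classification.* 52A20, 49N15, 90C25, 54H05.

*Key words and phrases.* Recession analysis, boundary ray, asymptote, inner aperture, duality gap, analytic set.

## 1. INTRODUCTION

This article studies the directions of recession along which a convex program may have a duality gap. Ernst and Volle [4] identified them, for a given feasible set, as the directions of its boundary rays and of its asymptotes, and gathered both under the name of ba-directions.

Their proof treats the two kinds differently. Along an asymptote, the indicator function of a half-line produces a gap. Along a boundary ray, they use a non-linear objective, of the form $-\sqrt{\lambda s}$ on a half-strip. We determine how far the two kinds of directions are independent, and how often a linear objective would have been enough.

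**1.1. Basic notions and definitions.** We work in a Euclidean space $X$ of dimension $d$, and refer to [10] for convex analysis. The letter $A$ denotes a non-empty closed convex set, with recession cone $A^\infty$, support function $\sigma_A$ and barrier cone $B(A)=\operatorname{dom}\sigma_A$. The linear span of $B(A)$ is the orthogonal complement of the lineality space of $A$ [10, §14].

Following Gale and Klee [5], a *boundary ray* of $A$ is a half-line contained in its boundary. An *asymptote* is a half-line which misses $A$ but is at distance zero from it. A set having neither is *continuous*. We denote by $\mathfrak b(A)$ and $\mathfrak a(A)$ the sets of unit vectors directing the boundary rays and the asymptotes, respectively. Both are contained in
$$U=\{v\in A^\infty:\ \|v\|=1\}.$$
A vector $v\in U$ is a direction of *inner aperture* if every half-line of direction $v$ eventually lies in $A$.

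For proper, lower semicontinuous convex functions $f$ and $g$, with $g$ finite, the duality gap of the program "minimize $f$ subject to $g\le0$" is
$$\delta(f,g)=\inf_{[g\le 0]}f\;-\;\sup_{r\ge0}\,\inf_X\,(f+rg),$$
taken to be zero when the two terms are equal. We recall two results of Ernst and Volle.

- [4, Theorem 2]: a vector $v\in U$ lies outside $\mathfrak a(A)\cup\mathfrak b(A)$ if and only if there is no gap in any convex program with feasible set $A$ whose objective satisfies $f^\infty(v)\le0$.
- [4, Theorem 7]: $A$ is continuous if and only if there is no gap in any convex program with feasible set $A$.

A set is *analytic* if it is a continuous image of a Borel subset of a Polish space. We use the following facts from [6, §§7, 14, 18].

- Every uncountable Polish space has an analytic subset which is not Borel.
- Every non-empty analytic set is a continuous image of the space of irrationals, and this space is homeomorphic to a circle minus any countable dense subset.
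- Every analytic subset of $2^{\mathbb N}$ is the projection of a $G_\delta$ subset of $2^{\mathbb N}\times2^{\mathbb N}$.
- A Borel subset of a product of Polish spaces whose sections are countable has a Borel projection (Lusin–Novikov).

Finite sets count as countable.

**1.2. Statement of the problem and plan of the paper.** The union $\mathfrak a(A)\cup\mathfrak b(A)$ is well understood. By Bair [1], it is the complement in $U$ of the inner aperture. Larman [8, Theorem 4] characterized the cones that occur as inner apertures, and Brøndsted [2] recovered this characterization from the barrier cone.

Asymptotes were related to non-closed projections by Klee [7]; see [11] for a survey. Later work includes the study of sets with no flat asymptote [9], and the theorem of Dinh and Pham [3] that the linear maps sending a given closed convex set to a non-closed one form a $\sigma$-porous set. We know of no counterpart of Larman's theorem for the two kinds of directions taken separately. Our question is the following.

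*Which sets can $\mathfrak a(A)$ and $\mathfrak b(A)$ be, and which of these directions carry a duality gap for a linear objective?*

Section 2 proves a countability theorem, valid for all closed convex sets. Section 3 describes $\mathfrak a(A)$ up to countably many faces for pointed recession cones (Theorem 2), and exactly for strictly convex ones (Theorem 3). It then characterizes the pair $(\mathfrak a(A),\mathfrak b(A))$ for smooth strictly convex cones with non-empty interior (Theorem 4), and finds the first dimension in which $\mathfrak a(A)$ can be non-Borel (Theorem 5). Section 4 treats convex programs. One construction is deferred to the Appendix.

## 2. CLOSED SHADOWS OF A CONVEX SET

For $v\in U$, we call $A_v=A+\mathbb Rv$ the *shadow* of $A$ along $v$. Since $A+\mathbb R_+v=A$, a point $x$ lies in $A_v$ if and only if $x+sv\in A$ for all large $s$. Moreover,
$$\operatorname{dist}(x+sv,A)\ \downarrow\ \operatorname{dist}(x,A_v)\qquad(s\to+\infty).\tag{1}$$
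Statements a)–c) below are classical (compare [1, 2, 7]).

**Proposition 1.** *Let $v\in U$.*

*a) $v\in\mathfrak a(A)$ if and only if $A_v$ is not closed.*

*b) $v\in\mathfrak b(A)$ if and only if some non-zero $p\perp v$ attains its maximum on $A$, that is, if and only if $A_v$ is not open.*

*c) $v\notin\mathfrak a(A)\cup\mathfrak b(A)$ if and only if $A_v=X$, that is, if and only if $B(A)\cap v^\perp=\{0\}$.*

*Moreover, $\mathfrak b(A)$ and $\mathfrak a(A)\cup\mathfrak b(A)$ are $F_\sigma$, and $\mathfrak a(A)$ is analytic.*

*Proof of Proposition 1.* By (1), the half-line $x+\mathbb R_+v$ is an asymptote exactly when $x\in\operatorname{cl}A_v\setminus A_v$. This is a).

A functional supporting $A$ at a non-initial point of a boundary ray is orthogonal to the ray. Conversely, if a non-zero $p\perp v$ is maximal at $x\in A$, then $x+\mathbb R_+v$ is a boundary ray. Such a $p$ exists exactly when $A_v$ is supported at one of its own points, which gives b).

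Statement c) follows, since $X$ is the only non-empty set that is both open and closed, and any other convex set lies in a half-space.

The unit vectors $p$ with $\sigma_A(p)\le n$ form a compact set. So do those attaining their maximum on $A$ at a point of norm at most $n$. With b) and c), this gives the two $F_\sigma$ assertions. Finally, $\mathfrak a(A)$ is the projection of the $G_\delta$ set of pairs $(x,v)\in X\times U$ for which the numbers $\operatorname{dist}(x+nv,A)$, $n\in\mathbb N$, are positive and have infimum zero. □

The next theorem is the main restriction on the two kinds of directions. Its proof adapts the usual measure argument showing that a convex set has only countably many facets.

**Theorem 1.** *The family $\{A_v:\ v\in U,\ A_v\text{ is closed}\}$ is countable.*

*Proof of Theorem 1.* Let $S=A_v$ be closed, let $L$ be its lineality space, and put
$$G=B(S)=B(A)\cap v^\perp .$$
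Then $G$ is a face of $B(A)$ and spans $L^\perp$. It determines $S$, because
$$S=\{x:\ \langle p,x\rangle\le\sigma_A(p)\ \ \forall p\in G\}.$$
Distinct faces have disjoint relative interiors. Let $\pi_A$ be the metric projection onto $A$, and let $r_A(x)=x-\pi_A(x)$. It suffices to show that the Borel set $r_A^{-1}(\operatorname{ri}G)$ has positive Lebesgue measure, since a disjoint family of such sets is countable.

The analogous map $r_S$ is continuous, with values in $L^\perp$. Each $p\in\operatorname{ri}G$ attains its maximum on $S$ at some point $z$ [10, Theorem 23.4], and then $r_S(z+p)=p$. As $\operatorname{ri}G$ is open in $L^\perp$, the set $O=r_S^{-1}(\operatorname{ri}G)$ is non-empty and open.

Let $y\in O$. For a large integer $n$, the point $\pi_S(y+nv)=\pi_S(y)+nv$ belongs to $A$. Since $A\subset S$, this point is also $\pi_A(y+nv)$. Hence $r_A(y+nv)=r_S(y)\in\operatorname{ri}G$, and so
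$$O\subset\bigcup_{n\in\mathbb N}\big(r_A^{-1}(\operatorname{ri}G)-nv\big).$$
Therefore $r_A^{-1}(\operatorname{ri}G)$ is not a null set. □

We now fix a pointed closed convex cone $K$ of dimension at least two. Let $Y$ be its linear span, $c=d-\dim Y$ its codimension, $U$ the set of its unit vectors, and $\Sigma=U\setminus\operatorname{ri}K$. Choose $e\in\operatorname{ri}K$ and set
$$Q=\{q\in Y:\ \langle q,e\rangle=-1,\ \ \langle q,v\rangle\le0\ \ \forall v\in K\}.$$
This is a compact base of the polar of $K$ in $Y$. Let $\partial Q$ be its relative boundary. For $v\in U$, the set $Q_v=Q\cap v^\perp$ lies in $\partial Q$, and it is non-empty exactly when $v\in\Sigma$.

For $Z\subset\partial Q$, put
$$E(Z)=\{v\in U:\ Q_v\cap Z\ne\emptyset\}.$$
Thus $E(Z)$ consists of the unit vectors of the faces of $K$ exposed by the elements of $Z$. A set is *thin* if it is contained in $E(Z)$ for some countable $Z$.

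**Proposition 2.** *Suppose that $A^\infty=K$.*

*a) If $A+Y$ is not closed, then $c\ge1$ and $U\setminus\mathfrak a(A)$ is thin.*

*b) If $A+Y$ is closed, there is an analytic set $Z\subset\partial Q$ such that $\mathfrak a(A)\subset E(Z)$ and $E(Z)\setminus\mathfrak a(A)$ is thin. When $c\le1$, the set $Z$ can be chosen $F_\sigma$.*

*Proof of Proposition 2.* Consider a closed shadow $S$ whose lineality space does not contain $Y$. Some $p\in B(S)$ has a non-zero projection on $Y$. After normalization, this projection belongs to $Q_v$ for every $v$ such that $A_v=S$. Choosing one such vector for each $S$ gives, by Theorem 1, a countable set $Z_0\subset\partial Q$.

If $v\notin E(Z_0)$ and $A_v$ is closed, then $A_v$ is invariant under $Y$, and so $A_v=A+Y$. This proves a).

For b), let $A^x=\{y\in Y:\ x+y\in A\}$ for $x\in A$. This set has recession cone $K$. Define
$$Z=\bigcup_{x\in A}B(A^x)\cap\partial Q .$$
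By Proposition 1 c), applied in $Y$ to each $A^x$,
$$A_v=A+Y\iff v\notin E(Z).\tag{2}$$
Hence $\mathfrak a(A)\subset E(Z)$ and $E(Z)\setminus\mathfrak a(A)\subset E(Z_0)$.

For each $n$, the pairs $(x,q)\in A\times\partial Q$ with $\sigma_{A^x}(q)>n$ form the projection of a $\sigma$-compact set. The remaining pairs form a $G_\delta$ set, so $Z$ is analytic.

If $c\le1$, then $A+Y$ is the convex hull of countably many flats $x_k+Y$ with $x_k\in A$. As $A_v$ is convex, (2) remains true when only the points $x_k$ are used to define $Z$. The resulting set is $F_\sigma$. □

## 3. PRESCRIBING ASYMPTOTES AND BOUNDARY RAYS

The cone $K$ is *strictly convex* if its faces other than $\{0\}$ and $K$ are rays. In that case, each $q\in\partial Q$ is orthogonal to exactly one vector $\nu(q)\in\Sigma$. The map $\nu:\partial Q\to\Sigma$ is onto, and it is continuous because its graph is closed. We then have $Q_v=\nu^{-1}(v)$ and $E(Z)=\nu(Z)$, and the thin sets are the countable subsets of $\Sigma$.

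The cone is *smooth* if $Q_v$ is a singleton for each $v\in\Sigma$.

**3.1. Two constructions.** Let $\rho(q)=\operatorname{dist}(q,\partial Q)$, a concave function on $Q$. For a compact set $T\subset\partial Q$, put
$$\widehat T=\{q\in Q:\ \operatorname{dist}(q,T)^2\le\rho(q)\},\qquad\widehat\emptyset=\emptyset .$$
This set is compact, and $\widehat T\cap\partial Q=T$. If $p\in T$, $q\in\operatorname{ri}Q$ and $p_t=p+t(q-p)$, then
$$\rho(p_t)\ge t\rho(q)\quad\text{and}\quad p_t\in\widehat T\qquad\text{for all small }t>0.\tag{3}$$

Take an increasing sequence of compact sets $Z_n\subset\partial Q$, with union $Z$, and a sequence $(R_k)_{k\ge1}$ of compact subsets of $Q$. Any of these sets may be empty. Define on $Q$
$$h_0(q)=\min\{n\ge1:\ q\in\widehat{Z_n}\ \text{ or }\ \rho(q)\ge1/n\},\qquad\theta(q)=\max\{2^{-k}:\ q\in R_k\},$$
with $\min\emptyset=+\infty$ and $\max\emptyset=0$. The function $h_0$ is lower semicontinuous and $\theta$ is upper semicontinuous. Hence
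$$h=h_0-\max(\theta,\sqrt\rho)$$
is lower semicontinuous. It is bounded below, and finite exactly on $Z\cup\operatorname{ri}Q$. Set
$$A=\{x\in Y:\ \langle q,x\rangle\le h(q)\ \ \forall q\in Q\}.\tag{4}$$
This closed convex set contains the large multiples of $e$. Its recession cone is $K$, because $h$ is finite on a dense subset of $Q$.

**Lemma 1.** *Let $A$ be given by (4), and let $v\in U$.*

*a) If $\langle q,x\rangle\le h(q)$ on a neighbourhood of $Q_v$ in $Q$, then $x\in A_v$. If $x\in A_v$, this inequality holds on $Q_v$.*

*b) If $\theta=0$ on $Q_v$, then*
$$A_v=\{x\in Y:\ \langle q,x\rangle<h(q)\ \ \forall q\in Q_v\}.$$
*This set is open in $Y$, and it equals $Y$ exactly when $v\notin E(Z)$.*

*Proof of Lemma 1.* Outside an open neighbourhood of $Q_v$, the function $\langle\cdot,v\rangle$ is bounded above by a negative constant. As $h$ is bounded below, $x+sv$ satisfies all the corresponding constraints for large $s$. The remaining constraints are preserved when $sv$ is added, with $s\ge0$. This proves the first assertion of a), and the second is immediate.

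For b), the inclusion $\supset$ follows from a) and lower semicontinuity. For the converse, let $x\in A$, $p\in Q_v\cap Z$ and $q\in\operatorname{ri}Q$. By (3), for small $t>0$,
$$\langle p,x\rangle+t\langle q-p,x\rangle\le h(p_t)\le h_0(p)-\sqrt{t\rho(q)} .$$
This forces $\langle p,x\rangle<h_0(p)=h(p)$. At the other points of $Q_v$ we have $h=+\infty$. Openness follows from the compactness of $Q_v$, and the last assertion is clear. □

**Lemma 2.** *Let $K$ be strictly convex. Let $M\subset F\subset\Sigma$ be $F_\sigma$ sets, and let $N\subset F\setminus M$ be countable. Assume either that $M=\emptyset$, or that $K$ is smooth and $\dim Y\ge3$. Then there is a closed convex set $A\subset Y$ with $A^\infty=K$ whose shadow $A_v$ is, relative to $Y$:*

- *equal to $Y$, if $v\in U\setminus F$;*
- *open and different from $Y$, if $v\in F\setminus(M\cup N)$;*
- *closed and different from $Y$, if $v\in N$;*
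- *neither open nor closed, if $v\in M$.*

*Proof of Lemma 2.* Write $F$ as an increasing union of compact sets $F_n$, and take $Z_n=\nu^{-1}(F_n)$. Write $M$ as a countable union of compact sets $M_j$. Let $(R_k)$ list the sets $\widehat{\nu^{-1}(M_j)}$ and the sets $Q_v$, $v\in N$, each once, completed by empty sets if necessary. Define $A$ by (4).

For $v\notin M\cup N$, the conclusion is Lemma 1 b). For $v\in M\cup N$, the function $h_0$ has a constant value $n$ on $Q_v$. Let $k$ be the first index for which $R_k$ meets $Q_v$. Then $Q_v\subset R_k$, and $h=\gamma:=n-2^{-k}$ on $Q_v$. On a suitable neighbourhood $W$ of $Q_v$ we have
$$h_0\ge n,\qquad\sqrt\rho\le2^{-k-1},\qquad W\cap(R_1\cup\dots\cup R_{k-1})=\emptyset .$$

• Case $v\in N$. Here $R_k=Q_v$, so $h\ge\gamma+2^{-k-1}$ on $W\setminus Q_v$. Lemma 1 a) gives
$$A_v=\{x\in Y:\ \langle q,x\rangle\le\gamma\ \ \forall q\in Q_v\},$$
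which is closed and different from $Y$.

• Case $v\in M$. Here $Q_v=\{p\}$, and $h\ge\gamma$ on $W$. The point $x_0=-\gamma e$ satisfies $\langle q,x_0\rangle=\gamma$ for all $q\in Q$. By Lemma 1 a), the shadow contains $x_0$ and the open half-space $[\langle p,\cdot\rangle<\gamma]$, and it lies in the closure of this half-space.

Suppose that $x\in A$ and $\langle p,x\rangle=\gamma$. For $q\in\operatorname{ri}Q$, relation (3) gives $h(p_t)\le\gamma$ for small $t$, and hence $\langle q,x-x_0\rangle\le0$. Therefore $x-x_0\in K\cap p^\perp=\mathbb R_+v$. So $A_v$ meets the bounding hyperplane exactly in the line $x_0+\mathbb Rv$. As $\dim Y\ge3$, the shadow is neither open nor closed. □

Taking all $Z_n$ and $R_k$ empty in (4) gives a closed convex set $C\subset Y$ such that
$$C^\infty=K,\qquad C+\mathbb Rv=Y\quad\forall v\in U.\tag{5}$$

Our second construction places different subsets of $C$ above the points of a circle. It uses the familiar freedom in choosing the values of a convex function on the boundary of a disc [10, §10]. Let $\Delta\subset\mathbb R^2$ be the closed unit disc, and let $\mathbb T$ be its boundary.

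**Lemma 3.** *Let $Z\subset\partial Q$ be analytic. There is a closed convex set $A\subset Y\times\Delta$, with recession cone $K\times\{0\}$, such that $\operatorname{cl}A_v=Y\times\Delta$ for all $v\in U$, and:*

- *if $v\notin E(Z)$, then $A_v=Y\times\Delta$;*
- *if $v\in E(Z)$, then $A_v$ meets some flat $Y\times\{z\}$ in a half-space of that flat.*

*Proof of Lemma 3.* If $Z=\emptyset$, take $C\times\Delta$. Otherwise, let $z_1,z_2,\dots$ be distinct points forming a dense subset of $\mathbb T$, and let $\mathbb T_0$ be the set of the remaining points. Choose a continuous surjection $\varphi:\mathbb T_0\to Z$. Let $A$ be the closed convex hull of
$$\Omega=\{(x,z)\in C\times\mathbb T_0:\ \langle\varphi(z),x\rangle\le0\}\ \cup\ \bigcup_{j\ge1}(C+je)\times\{z_j\}.$$
Then $(C+e)\times\{z_1\}\subset A\subset C\times\Delta$, which identifies the recession cone. Write $A^z=\{x:(x,z)\in A\}$.

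Each $z\in\Delta\setminus\mathbb T_0$ is a convex combination of finitely many $z_j$. For such a $z$, the set $A^z$ contains a translate of $C$, so $A^z+\mathbb Rv=Y$ by (5).

Now let $z\in\mathbb T_0$ and $p=\varphi(z)$. We claim that
$$A^z=\{x\in C:\ \langle p,x\rangle\le0\}.\tag{6}$$
Only the inequality $\langle p,x\rangle\le0$ on $A^z$ needs proof. Fix $q_0\in\operatorname{ri}Q$. The function $\sigma_C$ is finite on the interior, in $Y$, of the polar of $K$, and hence bounded near $q_0$. So there are $\beta,\eta>0$ such that
$$\langle q_0,x\rangle\le\beta-\eta\|x\|\qquad\forall x\in C.$$

Let $\varepsilon>0$ and $q=p+\varepsilon q_0$. Then $\sigma_C(q)<+\infty$ and $\langle q,e\rangle<-1$. Choose a neighbourhood $W$ of $z$ in $\mathbb T$ such that $\|\varphi-p\|\le\varepsilon\eta$ on $W\cap\mathbb T_0$, and which excludes the finitely many $z_j$ with $\sigma_C(q)-j>\varepsilon\beta$.

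For both kinds of points $(x,z')\in\Omega$ with $z'\in W$, we obtain $\langle q,x\rangle\le\varepsilon\beta$. When $z'\notin W$, the number $1-\langle z,z'\rangle$ is bounded away from zero, while $\langle q,x\rangle\le\sigma_C(q)$. Thus, for large $m$,
$$\langle q,x\rangle\le\varepsilon\beta+m\,(1-\langle z,z'\rangle)$$
on $\Omega$, and therefore on $A$. Taking $z'=z$ and letting $\varepsilon\to0$ proves (6).

By (5) and (6), the set $A^z+\mathbb Rv$ is $Y$ if $\langle p,v\rangle<0$, and is the half-space $[\langle p,\cdot\rangle\le0]$ if $\langle p,v\rangle=0$. Since $\varphi$ is onto, the lemma follows. □

**3.2. The possible sets of directions.** By Proposition 1 a), the set $\mathfrak a(A)$ does not change when $A$ is embedded in a larger space. We use this without further mention.

**Theorem 2.** *Let $K$ be a pointed closed convex cone of dimension at least two and codimension $c$. Let $\mathcal E$ be the family consisting of:*

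- *the sets $E(Z)$ with $Z\subset\partial Q$ an $F_\sigma$ set;*
- *the set $U$, if $c\ge1$;*
- *the sets $E(Z)$ with $Z\subset\partial Q$ analytic, if $c\ge2$.*

*Every member of $\mathcal E$ equals $\mathfrak a(A)$ for some $A$ with $A^\infty=K$. Conversely, if $A^\infty=K$, then $\mathfrak a(A)$ is obtained from a member of $\mathcal E$ by removing a thin set.*

*Proof of Theorem 2.* The converse is Proposition 2. The first kind of set is realized by Lemma 1 b), with all $R_k$ empty. The third is realized by Lemma 3.

For the second, take a closed convex set $A'\subset Y$ with recession cone $K$, and put
$$A=\{(x,w)\in Y\times(0,1]:\ x-e/w\in A'\}.\tag{7}$$
This set is convex, because $1/w$ is convex and $e\in K$. It is closed, because any $q_0\in\operatorname{ri}Q$ is bounded above on $A'$, which keeps $w$ away from zero when $x$ is bounded. Its recession cone is $K\times\{0\}$, and $A_v$ is given by (7) with $A'_v$ in place of $A'$. For $A'=C$, every shadow equals $Y\times(0,1]$, so $\mathfrak a(A)=U$. □

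For strictly convex cones, the thin set can be prescribed as well.

**Theorem 3.** *Let $K$ be a pointed, strictly convex, closed cone of dimension at least two and codimension $c$, and let $E\subset U$. The following are equivalent.*

*i) $E=\mathfrak a(A)$ for some closed convex set $A$ with $A^\infty=K$.*

*ii) At least one of these conditions holds:*

- *a) $E$ is an $F_\sigma$ subset of $\Sigma$ with countably many points removed;*
- *b) $c\ge1$, and $U\setminus E$ is a countable subset of $\Sigma$;*
- *c) $c\ge2$, and $E$ is an analytic subset of $\Sigma$.*

*Proof of Theorem 3.* i) ⇒ ii). Apply Theorem 2. The map $\nu$ sends $F_\sigma$ sets to $F_\sigma$ sets, the thin sets are countable, and $\mathfrak a(A)$ is analytic by Proposition 1.

ii) ⇒ i). In case a), use Lemma 2 with $M=\emptyset$. In case c), use Lemma 3 with $Z=\nu^{-1}(E)$.

In case b), let $A'$ be given by Lemma 2 with $F=\Sigma$, $M=\emptyset$ and $N=U\setminus E$, and define $A$ by (7). For $v\in N$, the set $A'_v$ is closed and some element of $Q$ is bounded above on it. Hence $A_v$ is closed, for the same reason as $A$. For any other $v$, the set $A'_v$ is either non-closed or equal to $Y$. In both cases $A_v$ is not closed. □

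We now prescribe both kinds of directions at once.

**Theorem 4.** *Let $d\ge3$, and let $K$ be a pointed, smooth, strictly convex, closed cone with non-empty interior. For two sets $\mathfrak a,\mathfrak b\subset U$, the following are equivalent.*

*i) Some closed convex set $A$ with $A^\infty=K$ satisfies $\mathfrak a(A)=\mathfrak a$ and $\mathfrak b(A)=\mathfrak b$.*

*ii) $\mathfrak a\cup\mathfrak b$ and $\mathfrak a\cap\mathfrak b$ are $F_\sigma$ subsets of $\Sigma$, and $\mathfrak b\setminus\mathfrak a$ is countable.*

*Proof of Theorem 4.* ii) ⇒ i). Apply Lemma 2 with $F=\mathfrak a\cup\mathfrak b$, $M=\mathfrak a\cap\mathfrak b$ and $N=\mathfrak b\setminus\mathfrak a$, and then Proposition 1.

i) ⇒ ii). By Proposition 1, $\mathfrak a\cup\mathfrak b$ is an $F_\sigma$ subset of $\Sigma$. The map $\nu$ is now a homeomorphism, and we write $n_v=\nu^{-1}(v)$. For $v\in\mathfrak a\cup\mathfrak b$, the cone $B(A)\cap v^\perp$ is $\mathbb R_+n_v$, so
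$$\operatorname{cl}A_v=\{x:\ \langle n_v,x\rangle\le\sigma_A(n_v)\}.\tag{8}$$
These half-spaces are pairwise distinct. By Theorem 1, $\mathfrak b\setminus\mathfrak a$ is countable.

Let $T_k$ be the compact set of those $v\in\Sigma$ for which $n_v$ attains its maximum on $A$ at a point of norm at most $k$. Then $\mathfrak b=\bigcup_kT_k$. We claim that every accumulation point of $T_k$ belongs to $\mathfrak a$. Granting this, $T_k\cap\mathfrak a$ is obtained from $T_k$ by deleting isolated points. It is therefore compact, and $\mathfrak a\cap\mathfrak b$ is $F_\sigma$.

To prove the claim, let $v_i\to v$ in $T_k$, with $v_i\ne v$. Put $p_i=n_{v_i}$ and $p=n_v$, and let $x_i$ maximize $p_i$ on $A$, with $\|x_i\|\le k$. We may assume that $(p_i-p)/\|p_i-p\|$ converges to a unit vector $u$. From
$$\langle p_i-p,v\rangle\le0\le\langle p_i-p,v_i\rangle$$
we get $u\perp v$. Also $u\perp e$, so $u$ is not a multiple of $p$.

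Let $H$ be the hyperplane bounding (8). For $x\in A\cap H$,
$$\langle p_i-p,x\rangle\le\sigma_A(p_i)-\sigma_A(p)\le\langle p_i-p,x_i\rangle\le k\,\|p_i-p\| .$$
Thus $\langle u,\cdot\rangle\le k$ on $A_v\cap H=(A\cap H)+\mathbb Rv$. This functional is unbounded above on $H$, so $A_v$ is not closed. □

**Example 1.** Let $K$ be a circular cone in $\mathbb R^3$, and parametrize $\Sigma$ by an angle. Some set with recession cone $K$ has boundary rays exactly at the rational angles, and asymptotes exactly at the irrational ones. The roles cannot be exchanged. Nor can there be boundary rays at all angles and asymptotes exactly at the irrational ones.

The next result makes no assumption on the recession cone.

**Theorem 5.** *The following are equivalent.*

*i) $\mathfrak a(A)$ is a Borel set for every non-empty closed convex set $A\subset X$.*

*ii) $d\le4$.*

*Proof of Theorem 5.* i) ⇒ ii). If $d\ge5$, take a three-dimensional circular cone. Its codimension is at least two, so Theorem 3 realizes a non-Borel analytic subset of the circle $\Sigma$.

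ii) ⇒ i). By Theorem 1, it suffices to show that $P_S=\{v\in U:A_v=S\}$ is Borel for each closed shadow $S$. Let $L$ be the lineality space of $S$. Then $P_S$ is the set of unit vectors of
$$\{v\in L:\ \text{for each }x\in S,\ \ x+sv\in A\text{ for all large }s\}.$$
This set is convex and stable under multiplication by positive scalars. If $\dim L\le2$, it differs from its relative interior by finitely many rays and possibly the origin, so it is Borel.

If $\dim L\ge3$, then $L$ has codimension at most one. Hence $S$ is the convex hull of a countable set $\{x_k\}$, and
$$P_S=\bigcap_k\bigcup_n\{v\in U\cap L:\ x_k+nv\in A\}$$
is again Borel. □

**Remark 1.** For cones which are not strictly convex, Theorem 2 does not say which thin sets can be removed. In particular, it gives little information on polyhedral cones. We do not claim an exact description of $\mathfrak a(A)$ for these cones.

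## 4. APPLICATIONS TO CONVEX PROGRAMS

We return to an arbitrary non-empty closed convex set $A$. As in the proof of [4, Theorem 2], we describe it by the constraint $\operatorname{dist}(\cdot,A)\le0$.

**Definition 1.** *A vector $v\in U$ is a* linear gap direction *of $A$ if there is a proper polyhedral convex function $f$ such that*
$$f^\infty(v)\le0,\qquad A\cap\operatorname{dom}f\ne\emptyset,\qquad\delta\big(f,\operatorname{dist}(\cdot,A)\big)>0 .$$
*The set of these directions is denoted by $\mathfrak g(A)$.*

We say that $A_v$ has the *segment property* if $[x,y)\subset A_v$ whenever $x\in A_v$ and $y\in\operatorname{cl}A_v$.

**Lemma 4.** *Let $v\in U$, let $S=\operatorname{cl}A_v$, and let $L$ be the lineality space of $S$.*

*a) If $A_v$ lacks the segment property, then $v\in\mathfrak g(A)$. A finite positive gap is obtained with an objective which is affine on a half-strip and $+\infty$ elsewhere.*

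*b) If $A_v$ has the segment property and $S_0=S\cap L^\perp$ is a continuous convex subset of $L^\perp$, then $v\notin\mathfrak g(A)$.*

The set $S_0$ is automatically continuous when it is bounded, or when $\dim L^\perp\le1$.

*Proof of Lemma 4.* a) Let $x,y$ violate the segment property. Translating $x$ along $v$, we may assume that $x\in A$. The vectors $y-x$ and $v$ are linearly independent, and
$$t_0=\sup\{t\in[0,1]:\ x+t(y-x)\in A_v\}<1 .$$
Define $f\big(x+t(y-x)+sv\big)=-t$ for $t\in[0,1]$ and $s\ge0$, and $f=+\infty$ elsewhere. The primal value is $-t_0$. Since $f\ge-1$, and $\operatorname{dist}(y+sv,A)\to0$ by (1), the dual value is $-1$.

b) Let $f$ be proper and polyhedral, with $f^\infty(v)\le0$, and let $x_0\in A\cap\operatorname{dom}f$. As $f$ is non-increasing along $v$, we have $\inf_Af=\inf_{A_v}f$. For $y\in S\cap\operatorname{dom}f$, the segment $[x_0,y)$ lies in $A_v$, so convexity gives $\inf_{A_v}f\le f(y)$. Thus $\inf_Af=\inf_Sf$. Since $\operatorname{dist}(\cdot,A)\ge\operatorname{dist}(\cdot,S)$, it remains to prove that $\delta(f,\operatorname{dist}(\cdot,S))=0$.

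If $f^\infty(l)<0$ for some $l\in L$, then $\inf_Sf=-\infty$ and there is no gap. Otherwise, $f_L(y)=\inf_{l\in L}f(y+l)$ is a proper polyhedral function on $L^\perp$ [10, §19]. The programs with data $(f,\operatorname{dist}(\cdot,S))$ and $(f_L,\operatorname{dist}(\cdot,S_0))$ have the same primal value and the same dual value. The second has no gap, by [4, Theorem 7]. □

**Theorem 6.** *Let $K$ be a pointed closed convex cone of dimension at least two.*

*a) Suppose that $d\ge3$ and that $K$ is smooth and strictly convex, with non-empty interior. If $A^\infty=K$, then*
$$\mathfrak g(A)=\mathfrak a(A)\cap\mathfrak b(A).$$
*Consequently, all but countably many directions of boundary rays of $A$ are linear gap directions. The sets $\mathfrak g(A)$ with $A^\infty=K$ are exactly the $F_\sigma$ subsets of $\Sigma$.*

*b) Suppose that $K$ has codimension at least two. For every analytic set $Z\subset\partial Q$, there is a closed convex set $A$ with $A^\infty=K$ and $\mathfrak g(A)=E(Z)$.*

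*Proof of Theorem 6.* a) Each shadow is either $X$, or lies between the half-space (8) and its interior. In the latter case, it has the segment property exactly when it contains all or none of the bounding hyperplane. So a shadow lacks the segment property exactly when it is neither open nor closed. Lemma 4 and Proposition 1 give the formula, and Theorem 4 gives its consequences.

b) Take the set of Lemma 3. Its shadow lacks the segment property for $v\in E(Z)$, and equals $Y\times\Delta$ otherwise. Apply Lemma 4. □

Thus, under the assumptions of a), the non-linear objective used in [4] can be replaced by a polyhedral one along all but countably many boundary-ray directions. By Theorem 4, any countable subset of $\Sigma$ can be the set of exceptions.

When all convex objectives are allowed, the directions carrying a gap form an $F_\sigma$ set in every dimension, by [4, Theorem 2] and Proposition 1. For linear gap directions, even Borel measurability fails, and it fails one dimension earlier than for asymptotes.

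**Theorem 7.** *The following are equivalent.*

*i) $\mathfrak g(A)$ is a Borel set for every non-empty closed convex set $A\subset X$.*

*ii) $d\le3$.*

*Proof of Theorem 7.* i) ⇒ ii). A counterexample for $d\ge4$ is constructed in the Appendix.

ii) ⇒ i). Recall that only countably many supporting hyperplanes meet a given convex set in a set of dimension $d-1$.

Let $U_0$ be the set of those $v\in U$ for which $B(A)\cap v^\perp$ has dimension at least two. It is empty if $d\le2$. If $d=3$, it is countable, by the fact just recalled applied to $B(A)$.

For $v\in U\setminus U_0$, the lineality space of $\operatorname{cl}A_v$ has codimension at most one. By Lemma 4, $v\in\mathfrak g(A)$ exactly when $A_v$ lacks the segment property. This means that there is a unit vector $p$ such that
$$p\perp v,\qquad p\text{ attains its maximum on }A,\qquad H_p:=[\langle p,\cdot\rangle=\sigma_A(p)]\not\subset A_v.\tag{9}$$
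The first two conditions define an $F_\sigma$ set of pairs $(v,p)$. Under these conditions, the inclusion $H_p\subset A_v$ implies $\dim(A\cap H_p)=d-1$, which is possible only for countably many $p$. For each such $p$, the set $\{v\in U:H_p\subset A_v\}$ is Borel, because $H_p$ is the convex hull of a countable set.

Hence the pairs $(v,p)$ with $v\notin U_0$ that satisfy (9) form a Borel set. Each $v$ occurs with at most two vectors $p$. By the Lusin–Novikov theorem, $\mathfrak g(A)\setminus U_0$ is Borel, and so is $\mathfrak g(A)$. □

## 5. APPENDIX

We construct a closed convex set in dimension four whose linear gap directions do not form a Borel set. The same proof applies to its product with $\mathbb R^{d-4}$, which completes Theorem 7.

**A planar compact set.** Choose a $G_\delta$ set $\Lambda\subset2^{\mathbb N}$ whose projection onto the even coordinates is not Borel. There is a set $\mathcal T$ of finite words such that $\alpha\in\Lambda$ if and only if infinitely many initial segments of $\alpha$ belong to $\mathcal T$.

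We recall the standard argument. Write $\Lambda=\bigcap_nO_n$, with $O_n$ open and decreasing and $O_0=2^{\mathbb N}$. For a word $u$, let $r(u)$ be the largest $n\le|u|$ such that all infinite extensions of $u$ lie in $O_n$. Take for $\mathcal T$ the words whose last letter increases $r$.

For $i\ge1$, put $\lambda_i=10^{-i^2}$, and define
$$w(\alpha)=\sum_i\alpha_i\lambda_i,\qquad\tau(\alpha)=\sum_{i\text{ even}}\alpha_i\lambda_i^3,\qquad V=\tau(2^{\mathbb N}).$$
The map $\tau$ identifies the space of even coordinates homeomorphically with $V$, so $\tau(\Lambda)$ is not Borel. If $\alpha$ and $\alpha'$ first differ at the index $i$, then
$$\lambda_i/2\le|w(\alpha)-w(\alpha')|\le2\lambda_i,\qquad|\tau(\alpha)-\tau(\alpha')|\le2\lambda_i^3.\tag{10}$$

For $u\in\mathcal T$ of length $n$, let $\bar u$ be $u$ followed by zeros, and set
$$t_u=\tau(\bar u)+\lambda_{n+1}^2,\qquad w_u=w(\bar u).$$
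The set
$$\Gamma=\{(\tau(\alpha),w(\alpha)):\ \alpha\in2^{\mathbb N}\}\ \cup\ \{(t_u,w_u):\ u\in\mathcal T\}$$
is compact, since the points of the second family accumulate only on the first.

**The convex set.** For $t\in[-1,1]$ and $w\in\mathbb R$, define
$$\kappa(t,w)=\min_{(t',w')\in\Gamma}\Big(|t-t'|^{1/2}+\tfrac12(w-w')^2\Big),$$
$$h(t,w)=\Big(1-\tfrac12\operatorname{dist}(t,V)^{1/4}\Big)\,\kappa(t,w)-w^2 .$$
The factor in front of $\kappa$ lies in $[1/2,1]$. Therefore $h(t,w)+w^2/2$ is concave in $w$, being a minimum of concave functions. Moreover, $h$ is continuous, and
$$|\kappa(t,w)-\kappa(t',w)|\le|t-t'|^{1/2}.$$

Let $\mathcal P$ be the space of real polynomials of degree at most two. In the four-dimensional space $X=\mathcal P\times\mathbb R$, consider the non-empty closed convex set
$$A=\{(P,w):\ P(t)\le h(t,w)\ \ \forall t\in[-1,1]\}.$$
For $\tau\in V$, let $v_\tau$ be the unit vector in the direction of $(P_\tau,0)$, where $P_\tau(t)=-(t-\tau)^2$. It is a direction of recession of $A$, and it depends continuously on $\tau$. We shall prove that, for every $\tau\in V$ different from all the $t_u$,
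$$v_\tau\in\mathfrak g(A)\iff\tau\in\tau(\Lambda).\tag{11}$$
Only countably many $\tau$ are excluded, so (11) shows that $\mathfrak g(A)$ is not Borel.

**The shadows.** Fix such a $\tau$, and write $v=v_\tau$. A point $(P,w)$ belongs to $A_v$ if and only if, for some real $s$,
$$P(t)-h(t,w)\le s\,(t-\tau)^2\qquad\forall t\in[-1,1].\tag{12}$$
This holds, in particular, when $P\le h(\cdot,w)$ near $\tau$. Hence
$$S=\operatorname{cl}A_v=\{(P,w):\ P(\tau)\le h(\tau,w)\},$$
and $A_v$ contains the interior of $S$.

Modulo its lineality space, $S$ is the hypograph of the finite, strongly concave function $h(\tau,\cdot)$. This hypograph is continuous: its boundary contains no segment, its only direction of recession is vertical, and it meets every vertical line. By Lemma 4, $v\in\mathfrak g(A)$ exactly when $A_v$ lacks the segment property.

By strict concavity, every segment in the boundary of $S$ lies in one of the planes
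$$\Phi_w=\{(P,w):\ P(\tau)=h(\tau,w)\}.$$
So the segment property fails exactly when some $\Phi_w$ meets $A_v$ without being contained in it. There are three cases.

• Case 1: $(\tau,w)\notin\Gamma$. Then $\kappa(\tau,w)>0$. For even $n$, put $\varepsilon_n=\lambda_n^3/4$. Every point of $V$ is either within $2\lambda_{n+2}^3$ of $\tau$, or at distance at least $\lambda_n^3/2$ from it. Thus $\operatorname{dist}(\tau+\varepsilon_n,V)\ge\varepsilon_n/2$, and
$$h(\tau+\varepsilon_n,w)-h(\tau,w)\le\varepsilon_n^{1/2}-\tfrac12\,\kappa(\tau,w)\,(\varepsilon_n/2)^{1/4}.$$
The right-hand side divided by $\varepsilon_n$ tends to $-\infty$. No point of $\Phi_w$ can satisfy (12), so $\Phi_w\cap A_v=\emptyset$.

• Case 2: $(\tau,w)=(\tau(\alpha),w(\alpha))$ with $\alpha\in\Lambda$. Here $h(\tau,w)=-w^2$, and the constant polynomial $-w^2$ gives a point of $\Phi_w\cap A$. If $u\in\mathcal T$ is an initial segment of $\alpha$ of length $n$, then (10) yields
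$$\tfrac12\lambda_{n+1}^2\le t_u-\tau\le2\lambda_{n+1}^2,\qquad\kappa(t_u,w)\le2\lambda_{n+1}^2\le4(t_u-\tau).$$
For $P(t)=-w^2+5(t-\tau)$, it follows that $P(t_u)-h(t_u,w)\ge t_u-\tau$. This happens for arbitrarily long $u$, which contradicts (12). Hence $\Phi_w$ meets $A_v$ but is not contained in it.

• Case 3: $(\tau,w)=(\tau(\alpha),w(\alpha))$ with $\alpha\notin\Lambda$. Only finitely many words of $\mathcal T$ are initial segments of $\alpha$, and the corresponding points of $\Gamma$ differ from $(\tau,w)$. Every other point $(t',w')\ne(\tau,w)$ of $\Gamma$ comes from a sequence or a word that first differs from $\alpha$ at some index $i$. By (10),
$$|w'-w|\ge\lambda_i/2,\qquad\frac{|t'-\tau|}{(w'-w)^2}\le8\lambda_i+4\Big(\frac{\lambda_{i+1}}{\lambda_i}\Big)^2 .$$
When $(t',w')\to(\tau,w)$, the index $i$ tends to infinity, and the last bound tends to zero. So, given $m>0$, all points of $\Gamma$ close enough to $(\tau,w)$ satisfy
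$$\tfrac12(w-w')^2\ge m\,|t'-\tau| .$$

Since $\kappa(t,w)\le|t-\tau|^{1/2}$, a point $(t',w')$ realizing $\kappa(t,w)$ tends to $(\tau,w)$ as $t\to\tau$. For $t$ close to $\tau$, it therefore satisfies the preceding inequality, as well as $|t-t'|^{1/2}\ge m|t-t'|$. Consequently $\kappa(t,w)\ge m|t-\tau|$, and
$$h(t,w)-h(\tau,w)\ge\tfrac m2\,|t-\tau|\qquad\text{for }t\text{ near }\tau .$$
As $m$ is arbitrary, every $P$ with $P(\tau)=h(\tau,w)$ lies below $h(\cdot,w)$ near $\tau$. Thus $\Phi_w\subset A_v$.

Because $\tau$ differs from all the $t_u$, these cases cover every $w$. The segment property fails exactly when Case 2 occurs for some $w$, that is, when $\tau\in\tau(\Lambda)$. This proves (11). □
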